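# Least Squares over Hölder Balls Is Slow. A Little Slack Speeds It Up.

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over a ball of $\beta$-smooth functions on $[0,1]^d$ is minimax optimal when $d<2\beta$. When $d>2\beta$, the classical analysis gives only the slower rate $n^{-\beta/d}$. For smoothness above Lipschitz, it has been open whether the estimator or the analysis is at fault. We show that (i) for every $\beta>1$ and $d>2\beta$, the worst-case risk of least squares under uniform design has exact order $n^{-\beta/d}$, and that (ii) for fractional $\beta$, the risk drops by a power of $n$ once the radius of the ball exceeds the norm of the regression function by any fixed factor. With this slack, least squares is minimax optimal whenever $d<2\lceil\beta\rceil$, and in every dimension if the ball is defined by differences of high enough order. The first result confirms a long-held belief. The second shows that, for fractional smoothness, the classical rate is attained only near the boundary of the ball.

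## 1 Introduction

Least squares is the default way to fit a regression model, and Hölder balls are the standard example of a nonparametric model. The minimax squared error for estimating a $\beta$-smooth function of $d$ variables from $n$ samples is of order $n^{-2\beta/(2\beta+d)}$ [1]. Least squares attains it in the *Donsker* regime $d<2\beta$ [2]. In the *non-Donsker* regime $d>2\beta$, the entropy bound of Birgé and Massart [3] gives only $n^{-\beta/d}$.

Entropy alone cannot decide whether this bound is sharp. Least squares is suboptimal for some non-Donsker classes [3, 4, 5] and optimal, or nearly so, for others [6, 7, 8]. The Lipschitz case $\beta=1$ was settled recently [9] (Appendix C reviews this literature). For higher smoothness, two questions remain:

1. Is $n^{-\beta/d}$ the true worst-case rate of least squares over the Hölder ball?
2. If it is, can least squares be improved without a sieve or a penalty tuned to the sample size?

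As an example, take $\beta=5/4$ and $d=3$. The minimax rate is $n^{-5/11}$ and the classical guarantee is $n^{-5/12}$. We construct regression functions in the unit ball at which least squares over that ball has risk of order $n^{-5/12}$. Yet the same estimator has risk $O(n^{-5/11})$ uniformly over the ball of radius $0.99$.

Our contributions are the following.

1. We answer the first question affirmatively for all $\beta>1$ and $d>2\beta$, with no logarithmic gap. The main difficulty is fractional $\beta$. There we use constraints between distant inputs to tie the fit on one half of the domain to the fit on the other half.
2. We answer the second question affirmatively for fractional $\beta$. Any fixed slack in the radius improves the exponent, and it restores minimax optimality when $d<2\lceil\beta\rceil$. For integer $\beta$, a small slack provably does not help.

## 2 Slowing Down Least Squares by Saturating the Constraint

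Let $\Omega=[0,1]^d$, $k=\lceil\beta\rceil-1$ and $\alpha=\beta-k\in(0,1]$. The **Hölder ball** is
$$
\mathcal F=\{f\in C^k(\Omega):\|f\|_\infty\le1,\ [f]\le1\},\qquad [f]=\max_{|\gamma|=k}\sup_{x\ne y}\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|}{|x-y|^\alpha}.
$$

**Assumption 2.1.** We have $\beta>1$ and $d>2\beta$. We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are i.i.d. from a distribution $P$ on $\Omega$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design.

The estimator $\hat f$ is any measurable minimizer of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F$. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and set
$$
s=n^{-1/d},\qquad Z(f)=\frac1n\sum_{i=1}^n\varepsilon_if(X_i),\qquad W=\mathbb E\sup_{f\in\mathcal F}Z(f).
$$
Constants $c,C>0$ depend only on $\beta$ and $d$ unless stated otherwise. By optimality of $\hat f$, every $g\in\mathcal F$, even a data-dependent one, satisfies
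$$
\|\hat f-f_0\|_n^2\le\|g-f_0\|_n^2+2Z(\hat f)-2Z(g).\tag{1}
$$

Under uniform design, $W\asymp s^\beta$, and almost all of this correlation with the noise comes from oscillations at scales comparable to $s$. Least squares will therefore move a distance of order $s^{\beta/2}$ away from $f_0$ if that makes room for such oscillations. We look for an $f_0$ that leaves too little room nearby.

Let $1/(2r)$ be an integer. Divide $\Omega$ into *slabs* $\{2ir\le x_1\le(2i+2)r\}$. The midplane $x_1=c_i=(2i+1)r$ splits each slab into a left and a right *strip*. Define
$$
z(t)=(-1)^i(t-c_i)\ \text{ for }t\in[2ir,(2i+2)r],\qquad \psi(t)=\tfrac12\operatorname{sign}(t)|2t|^\alpha,\qquad G=\psi\circ z .
$$
The triangle wave $z$ is $1$-Lipschitz. The function $\psi$ is $\alpha$-Hölder with constant one. For arguments of equal sign this follows from subadditivity, and for opposite signs from $\frac12((2a)^\alpha+(2b)^\alpha)\le(a+b)^\alpha$.

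Thus $G$ is $\alpha$-Hölder with constant one, $4r$-periodic, and has mean zero. Integrate it $k$ times, always taking the periodic primitive with mean zero. We call the result, viewed as a function of $x\in\Omega$ through $x_1$, the **wave** $f_r$. It satisfies
$$
\partial_1^kf_r(x)=G(x_1),\qquad[f_r]\le1,\qquad\|f_r\|_\infty\le4^kr^\beta,\tag{2}
$$
so $f_r\in\mathcal F$ for small $r$. This function is a classical extremal in approximation theory [10].

### 2.1 Warm Up: Integer Smoothness

**Theorem 2.2.** *Under Assumption 2.1, let $P$ be uniform and $\beta$ an integer. There is $\eta_0>0$ such that, for all large $n$ and all $\eta\in[0,\eta_0]$,*
$$
\sup_{f_0\in(1-\eta)\mathcal F}\mathbb E\|\hat f-f_0\|_P^2\ge c\,n^{-\beta/d}.
$$

*Proof sketch.* Here $\partial_1^\beta f_r=(-1)^i$ on slab $i$, which is the extreme value allowed. So for every $f\in\mathcal F$, the function
$$
v_f=f-f_r\tag{3}
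$$
has a derivative $\partial_1^\beta v_f$ of constant sign on each strip. If $\|v_f\|_P\ll r^\beta$, this derivative is small on average, so $v_f$ can barely correlate with the noise. Discarding the wave entirely costs only $O(r^{2\beta})$ in squared error. When $r^{2\beta}$ is a small multiple of $s^\beta$, least squares therefore moves away from the wave. Appendix A.1 gives the details. ∎

### 2.2 The Fractional Setting

The argument above fails when $\alpha<1$. Smoothing any $f_0\in\mathcal F$ at a scale $h\gg s$ changes it by only $O(h^\beta)$. Afterwards it uses just a fraction $O((s/h)^{1-\alpha})$ of the constraint between points at distance $s$. Constraints between neighboring inputs are therefore cheap to loosen, and we use constraints between distant inputs instead.

Let $T$ be the reflection of each slab in its midplane. For every $x$ in the left strip of slab $i$,
$$
(-1)^i\big(\partial_1^kf_r(Tx)-\partial_1^kf_r(x)\big)=|Tx-x|^\alpha .
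$$
So the constraint between each point and its mirror image is tight. For $f\in\mathcal F$ and $u=f-f_r$, define
$$
v_f=u-(-1)^k\,u\circ T\ \text{ on left strips},\qquad v_f=0\ \text{ on right strips}.\tag{4}
$$
On the left strip of slab $i$, the bound $[f]\le1$ gives
$$
(-1)^i\partial_1^kv_f(x)=(-1)^i\big(\partial_1^ku(x)-(\partial_1^ku)(Tx)\big)\ge0.\tag{5}
$$
The function $v_f$ is the error made by extrapolating $u$ from the right strips to the left strips by reflection. By (5), this error has a $k$-th derivative of constant sign on each strip.

Now fold the sample. Let $(X_i^+,\varepsilon_i^+)$ equal $(X_i,\varepsilon_i)$ if $X_i$ lies in a right strip, and $(TX_i,(-1)^k\varepsilon_i)$ otherwise. With $Z^+(u)=n^{-1}\sum_i\varepsilon_i^+u(X_i^+)$, we have the identity
$$
Z(f-f_r)=Z^+(f-f_r)+Z(v_f).\tag{6}
$$

**Theorem 2.3.** *Under Assumption 2.1, let $P$ be uniform. For all large $n$,*
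$$
c\,n^{-\beta/d}\le\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|_P^2\le C\,n^{-\beta/d}.
$$
*In particular, least squares is polynomially suboptimal for every $\beta>1$ and $d>2\beta$.*

*Proof sketch.* Let $\alpha<1$ and suppose $\|f-f_r\|_P\ll r^ks^\alpha$. By (5), the term $Z(v_f)$ in (6) is negligible. The folded design has twice the density, so its spacing is smaller by a factor $2^{-1/d}$. Hence $Z^+$ contributes at most about $2^{-\beta/d}W$, and a constant fraction of $W$ is lost.

On the other hand, multiplying the wave by $1-O((s/r)^\alpha)$ loosens most mirror constraints enough to recover nearly all of $W$. This changes the wave by $O(r^ks^\alpha)$. We choose $r$ so that $r^ks^\alpha$ is a small multiple of $s^{\beta/2}$, which is possible because $k\ge1$. See Appendix A.1. ∎

We close by comparing this with earlier lower bounds. Chatterjee [11] showed that local Gaussian widths govern the error of least squares, and such comparisons underlie the results for convex bodies and convex regression [4, 5]. The recent preprint [9] determines the worst-case rates for convex and Lipschitz regression. Our proof also compares widths, with two differences.

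1. It covers all $\beta>1$. To our knowledge, no matching lower bound for the Hölder ball was known in this range.
2. Theorem 2.2 is a higher-order counterpart of the Lipschitz result, but the fractional case needs a nonlocal mechanism. Functions near the wave can still fit much of the noise. They only fail to fit it independently on the two halves of the domain.

## 3 Minimax Rates via Slack

For fractional $\beta$, a vanishing relative shrinkage of the wave removes the obstruction just described. We now show that a fixed relative slack improves the rate at every regression function. For an integer $m>\beta$, define
$$
\varrho_n(m)=\begin{cases}n^{-2\beta/(2\beta+d)}&d<2m,\\ (\log^2n/n)^{2\beta/(2\beta+d)}&d=2m,\\ n^{-2\beta m/(d(\beta+m))}&d>2m.\end{cases}
$$

**Theorem 3.1.** *Under Assumption 2.1, let $\beta\notin\mathbb N$ and $\eta\in(0,1)$. For every design distribution $P$ and all $n\ge2$,*
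$$
\sup_{f_0\in(1-\eta)\mathcal F}\mathbb E\|\hat f-f_0\|_P^2\le C_\eta\,\varrho_n(\lceil\beta\rceil).
$$

In all three cases the bound is polynomially smaller than $n^{-\beta/d}$. In the first case it is the minimax rate.

*Proof sketch.* For each scale $R$, consider the function of amplitude at most $R^\beta$ that best correlates with the noise. It loses only the correlation available at scales above $R$, and it hardly uses the constraint at distances much larger than $R$. A convex combination of these functions, with weights of order $(R/h)^{1-\alpha}$, leaves enough room at every distance to add a version of $f_0$ smoothed at scale $h$. We use the sum as $g$ in (1). See Appendix A.2. ∎

### 3.1 Extension to Higher-Order Differences

The threshold $2\lceil\beta\rceil$ comes from measuring the smoothness of $\partial^\gamma f$ by first differences. Let $\Delta_v^q$ be the forward difference of order $q\ge1$ with step $v$, and put
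$$
[f]_q=\max_{|\gamma|=k}\ \sup_{v\ne0,\ x,\,x+qv\in\Omega}\frac{|\Delta_v^q\partial^\gamma f(x)|}{|v|^\alpha},\qquad\mathcal F_q=\{f\in C^k(\Omega):\|f\|_\infty\le1,\ [f]_q\le1\}.
$$
Then $\mathcal F_1=\mathcal F$. For $\beta\notin\mathbb N$, Marchaud's inequality [12] and interpolation give the classical equivalence
$$
2^{1-q}\mathcal F\subseteq\mathcal F_q\subseteq C_q\mathcal F.\tag{7}
$$
All these balls therefore have the same minimax rate.

**Theorem 3.2.** *In the setting of Theorem 3.1, least squares over $\mathcal F_q$ satisfies*
$$
\sup_{f_0\in(1-\eta)\mathcal F_q}\mathbb E\|\hat f-f_0\|_P^2\le C_{\eta,q}\,\varrho_n(k+q).
$$
*In particular, it attains the minimax rate in any dimension once $k+q>d/2$.*

## 4 Conclusion

The entropy bound $n^{-\beta/d}$ is the exact worst-case rate of least squares over the Hölder ball for all $\beta>1$ and $d>2\beta$. For fractional $\beta$, any fixed slack in the radius improves this rate, in some dimensions all the way to the minimax rate.

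Our analysis does not cover $\beta<1$ or the critical dimension $d=2\beta$. We also do not claim that Theorem 3.1 is sharp for $d\ge2\lceil\beta\rceil$. The exact rate with slack in that range remains open.

## A Proofs of the Theorems

We use three standard facts about Hölder functions.

* **(H1) Entropy** [13, Theorem 2.7.1]. The sup-norm covering numbers satisfy $\log N(\delta,\mathcal F)\le C\delta^{-d/\beta}$.
* **(H2) Interpolation.** If $[f]\le1$ and $\|f\|_\infty\le R^\beta$ with $R\le1$, then $\|\partial^\gamma f\|_\infty\le CR^{\beta-|\gamma|}$ for $|\gamma|\le k$. This follows from Taylor's theorem on a cube of side $R$ and equivalence of norms on polynomials.
* **(H3) Smoothing.** For $f\in\mathcal F$ and $h\le1$, there is a smooth $f^h$ with $\|\partial^\gamma(f^h-f)\|_\infty\le Ch^{\beta-|\gamma|}$ for $|\gamma|\le k$, and $\|\partial^\gamma f^h\|_\infty\le C_\gamma h^{\beta-|\gamma|}$ for $|\gamma|>k$. To obtain it, extend $f$ to $\mathbb R^d$ [14, Chapter VI] and convolve at scale $h$ with a smooth, compactly supported kernel that reproduces polynomials of degree $k$.

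We also use Gaussian concentration, the Gaussian Poincaré inequality and Dudley's entropy bound [15]. The classes over which we select maximizers are compact, so the selections can be made measurable.

We first state the auxiliary lemmas, which are proved in Appendix B. In the first two, $\mathcal G$ is either $\mathcal F$ or, for fractional $\beta$, one of the $\mathcal F_q$, and constants may depend on $q$. Write $\mathcal G(R)=\{f\in\mathcal G:\|f\|_\infty\le R^\beta\}$.

**Lemma A.1 (Flat functions fit the noise).** *Fix the design and let $w(R)=\mathbb E_\varepsilon\sup_{\mathcal G(R)}Z$. For $0<R\le1$,*
$$
w(1)\le Cs^\beta,\qquad w(1)-w(R)\le Cs^\beta\min\{1,(s/R)^{d/2-\beta}\}.
$$

**Lemma A.2 (Comparison of norms).** *For any $P$, any $f_0\in\mathcal G$ and any estimator $\hat f$ with values in $\mathcal G$,*
$$
\mathbb E\|\hat f-f_0\|_P^2\le8\,\mathbb E\|\hat f-f_0\|_n^2+Cn^{-2\beta/(2\beta+d)}.
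$$

In the next three lemmas, $P$ is uniform, and $r=r_n$ is any sequence with $1/(2r)\in\mathbb N$, $r\to0$ and $r/s\to\infty$. Put
$$
\nu=\lfloor\beta\rfloor,\qquad\Lambda=(r/s)^\nu s^\beta,\qquad S_\lambda=\{f\in\mathcal F:\|f-f_r\|_P\le\lambda\Lambda\}.
$$
For integer $\beta$, we have $\Lambda=r^\beta$ and define $v_f$ by (3). For fractional $\beta$, we have $\Lambda=r^ks^\alpha$ and define $v_f$ by (4). In both cases, $\partial_1^\nu v_f$ has constant sign almost everywhere on each strip.

**Lemma A.3 (One-signed derivatives).** *For every $\tau>0$ there is $\lambda=\lambda(\tau,\beta,d)>0$ such that $\mathbb E\sup_{f\in S_\lambda}Z(v_f)\le\tau s^\beta$ for large $n$.*

**Lemma A.4 (Folding).** *We have $W\ge cs^\beta$ and $W^+:=\mathbb E\sup_{\mathcal F}Z^+\le2^{-\beta/d}W+o(s^\beta)$.*

**Lemma A.5 (Leaving the wave).** *For every $\tau>0$ there is $M=M(\tau,\beta,d)$ such that, for large $n$, some $g\in\mathcal F$ depending on the design and the noise satisfies*
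$$
\|g-f_r\|_\infty\le M\Lambda,\qquad\mathbb EZ(g)\ge W-\tau s^\beta.
$$

### A.1 Proof of Theorems 2.2 and 2.3

**Upper bound.** This is the classical bound. Taking $g=f_0$ in (1) gives $\mathbb E\|\hat f-f_0\|_n^2\le2W\le Cs^\beta$. Now apply Lemma A.2, noting that $n^{-2\beta/(2\beta+d)}\le s^\beta$.

**Choice of parameters.** By Lemma A.4, there is $\tau=\tau(\beta,d)>0$ with $(1-2^{-\beta/d})W\ge5\tau s^\beta$. Take $\lambda$ and $M$ from Lemmas A.3 and A.5. Let $r$ be the largest number with $1/(2r)\in\mathbb N$ and
$$
(M+4^k)^2\Lambda^2\le2\tau s^\beta.
$$
Since $0<\beta<2\nu$, we have $r\asymp s^{1-\beta/(2\nu)}$. Hence $r\to0$, $r/s\to\infty$ and $\Lambda^2\asymp s^\beta$.

Set $f_0=(1-\eta)f_r$. For fractional $\beta$, take $\eta=0$. For integer $\beta$, take any $\eta\in[0,\eta_0]$, where $\eta_0=\min\{1,\lambda\}/(2\cdot4^k)$. By (2), in both cases
$$
\|f_0-f_r\|_\infty\le\tfrac12\min\{1,\lambda\}\,\Lambda.\tag{8}
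$$

**Functions near the wave lose correlation.** Let $D=\sup_{\mathcal F}Z-\sup_{S_\lambda}Z\ge0$. Recall that $\mathbb EZ(f_r)=\mathbb EZ^+(f_r)=0$. For integer $\beta$, Lemma A.3 gives $\mathbb E\sup_{S_\lambda}Z\le\tau s^\beta$. For fractional $\beta$, identity (6) and Lemmas A.3 and A.4 give, for large $n$,
$$
\mathbb E\sup_{S_\lambda}Z\le W^++\tau s^\beta\le2^{-\beta/d}W+2\tau s^\beta.
$$
In either case, $\mathbb ED\ge3\tau s^\beta$.

**Least squares loses less.** Let $\hat D=\sup_{\mathcal F}Z-Z(\hat f)\ge0$, and take $g$ from Lemma A.5. By (1), (8) and the choice of $r$,
$$
Z(\hat f)\ge Z(g)-\tfrac12\|g-f_0\|_\infty^2\ge Z(g)-\tau s^\beta.
$$
Therefore $\mathbb E\hat D\le2\tau s^\beta$.

**Conclusion.** On the event $\{\hat f\in S_\lambda\}$ we have $D\le\hat D$. Thus
$$
\tau s^\beta\le\mathbb E\big[D\,\mathbf 1\{\hat f\notin S_\lambda\}\big]\le(\mathbb ED^2)^{1/2}\,\mathbb P(\hat f\notin S_\lambda)^{1/2}.
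$$
By symmetry of $\mathcal F$, we have $D\le2\sup_{\mathcal F}Z$. Given the design, this supremum has mean at most $Cs^\beta$ and is $n^{-1/2}$-Lipschitz in $\varepsilon$. The Poincaré inequality then gives $\mathbb ED^2\le C(s^{2\beta}+1/n)\le Cs^{2\beta}$.

It follows that $\mathbb P(\hat f\notin S_\lambda)\ge c$. On that event, (8) gives $\|\hat f-f_0\|_P\ge\lambda\Lambda/2\ge cs^{\beta/2}$. This proves both lower bounds. ∎

### A.2 Proof of Theorems 3.1 and 3.2

Theorem 3.1 is the case $q=1$ of Theorem 3.2. Let $\mathcal G=\mathcal F_q$ and $m=k+q$, so that $q-\alpha=m-\beta>0$. Constants may depend on $q$. The risk is at most $4$, so we may assume that $n$ is large. We choose $h=h_n\in[s,1]$, with $h\to0$, at the end.

Define the fraction of the constraint that $f$ uses at distance $t$ by
$$
U_t(f)=t^{-\alpha}\max_{|\gamma|=k}\ \sup_{x,\ |v|=t}|\Delta_v^q\partial^\gamma f(x)|.
$$
Each $U_t$ is a seminorm, and $[f]_q=\sup_tU_t(f)$.

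**The smooth part.** By (7) and (H3), we have both $U_t(f_0^h)\le1-\eta+C(h/t)^\alpha$ and $U_t(f_0^h)\le C(t/h)^{m-\beta}$. In particular,
$$
U_t(f_0^h)\le1-\eta+C\min\{(h/t)^\alpha,(t/h)^{m-\beta}\}.
$$
For every $t$, the sum of the last term over the bandwidths $h,h/2,h/4,\dots$ is at most a constant $C'$. Let $p$ be the average of $f_0^{h/2^i}$ over $0\le i<\lceil2C'/\eta\rceil$. Then $\|p-f_0\|_\infty\le Ch^\beta$. Moreover $U_t(p)\le1-\eta/2$ and $U_t(p)\le C_\eta(t/h)^{m-\beta}$. So for $\rho=c_\eta h$, with $c_\eta\le1$ small enough,
$$
U_t(p)\le(1-\eta/2)\min\{1,(t/\rho)^{m-\beta}\}.\tag{9}
$$

**The rough part.** By (7) and (H2), there is $K=K_\eta\ge1$ such that $U_t(f)\le\eta/2$ whenever $f\in\mathcal G(R)$ and $t\ge KR$. For $j\ge0$, set
$$
R_j=\frac{2^{-j}\rho}{2K},\qquad\theta_j=(1-2^{\beta-m})\,2^{-j(m-\beta)},
$$
and let $g_j$ maximize $Z$ over $\mathcal G(R_j)$. The weights $\theta_j$ sum to one. Summing the geometric tail gives
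$$
\Theta(t):=\sum_{j:\,KR_j\le t}\theta_j\ge\min\{1,(t/\rho)^{m-\beta}\}.\tag{10}
$$

**Their sum is feasible.** Let $g=p+\sum_j\theta_jg_j$, where the series converges in $C^k$. By (9) and (10),
$$
U_t(g)\le(1-\eta/2)\Theta(t)+(\eta/2)\Theta(t)+(1-\Theta(t))=1.
$$
Also $\|g-f_0\|_\infty\le Ch^\beta$, which is at most $\eta$ for large $n$. Hence $g\in\mathcal G$.

**The risk.** Apply (1), for the class $\mathcal G$, conditionally on the design. Since $p$ is deterministic and $\theta_j\le(R_j/R_0)^{m-\beta}$, Lemma A.1 gives
$$
\begin{aligned}
\mathbb E_\varepsilon\|\hat f-f_0\|_n^2&\le Ch^{2\beta}+2\sum_j\theta_j\big(w(1)-w(R_j)\big)\\
&\le Ch^{2\beta}+C_\eta h^{\beta-m}\Big(s^m+s^{d/2}\sum_{j:\,R_j\ge s}R_j^{m-d/2}\Big).
\end{aligned}
$$

* If $d<2m$, the bracket is at most $Cs^{d/2}h^{m-d/2}$. Take $h=n^{-1/(2\beta+d)}$.
* If $d=2m$, it is at most $Cs^m\log n$. Take $h^{\beta+m}=s^m\log n$.
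* If $d>2m$, it is at most $Cs^m$. Take $h^{\beta+m}=s^m$.

In each case the bound is $C_\eta h^{2\beta}=C_\eta\varrho_n(m)$. Since $\varrho_n(m)\ge n^{-2\beta/(2\beta+d)}$ for large $n$, Lemma A.2 completes the proof. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

The argument combines two standard tools from convex geometry, symmetrization and covering. Let $A=R^\beta$. By (H1) and (7), the set $\{f\in\mathcal G:\|f\|_\infty\le2A\}$ is a union of $N\le\exp(CA^{-d/\beta})$ nonempty sets $S_j$ of sup-norm diameter at most $2A$.

Because $\mathcal G$ is convex and symmetric, $(S_j-S_j)/2\subseteq\mathcal G(R)$. Because the noise is symmetric,
$$
\mathbb E_\varepsilon\sup_{S_j}Z=\mathbb E_\varepsilon\sup_{(S_j-S_j)/2}Z\le w(R).
$$
Each $\sup_{S_j}Z$ is $2A/\sqrt n$-Lipschitz in $\varepsilon$. Gaussian concentration and the sub-Gaussian maximal inequality give
$$
w(2^{1/\beta}R)\le w(R)+2A\sqrt{2\log N/n}\le w(R)+CR^{\beta-d/2}s^{d/2}.
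$$
Iterate until the radius reaches one, where $\mathcal G(R)=\mathcal G$. The increments decrease geometrically because $d>2\beta$, so $w(1)-w(R)\le Cs^\beta(s/R)^{d/2-\beta}$. Finally, $0\le w(R)\le R^\beta$. Taking $R=s$ gives $w(1)\le Cs^\beta$, which also gives the other term of the minimum. ∎

### B.2 Proof of Lemma A.2

Let $u_1,\dots,u_N\in\mathcal G-f_0$ be a sup-norm $\delta$-net of $\mathcal G-f_0$. Any random variable $\xi\in[0,4]$ satisfies $\mathbb Ee^{-\xi/4}\le e^{-\mathbb E\xi/8}$. Applying this to $\xi=u_j(X_i)^2$ gives
$$
\mathbb E\exp\Big(\frac n8\big(\|u_j\|_P^2-2\|u_j\|_n^2\big)\Big)\le1.
$$
So $H=\max_j(\|u_j\|_P^2-2\|u_j\|_n^2)$ has mean at most $8\log N/n$. By the triangle inequality, every $u\in\mathcal G-f_0$ satisfies $\|u\|_P^2\le8\|u\|_n^2+10\delta^2+2H$. Take $\delta=n^{-\beta/(2\beta+d)}$ and use (H1). ∎

### B.3 Proof of Lemma A.3

Let $V=\{v_f:f\in S_\lambda\}$. Each $v\in V$ has $\|v\|_P\le2\lambda\Lambda$ and Hölder seminorm at most $4$ on each open strip. The map $f\mapsto v_f$ is $2$-Lipschitz in sup norm, so $V$ satisfies the entropy bound (H1). We show that, on the design, $V$ lies close to a subspace of small dimension.

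**The subspace.** Fix $\kappa\in(0,1/4)$. Let $\ell=\kappa^{-d}s$ and $\rho=1/\lceil1/(\kappa s)\rceil$. The *core* of a strip is the part at distance at least $\kappa r$ from both of its walls. Pack the cores with boxes $B$ of length $\ell$ in direction $x_1$ and side $\rho$ in the other directions.

There are at most $1/(\ell\rho^{d-1})\le C\kappa n$ boxes. They leave uncovered a volume of at most $2\kappa+\ell/r$, which is at most $3\kappa$ for large $n$.

Let $\mathcal P$ be the polynomials of degree at most $k$ in each variable. Let $E\subseteq\mathbb R^n$ consist of the values on the design of functions that belong to $\mathcal P$ on each box and are arbitrary elsewhere. Then $\mathbb E\dim E\le C\kappa n$. With $\Pi$ the orthogonal projection onto $E$,
$$
Z(v)\le\langle\Pi\varepsilon,v\rangle_n+\|\varepsilon\|_n\operatorname{dist}_n(v,E).\tag{11}
$$

**The first term.** Given the design, $\langle\Pi\varepsilon,v\rangle_n$ is a centered Gaussian process whose increments have standard deviation at most $\|v-v'\|_\infty/\sqrt n$. Replace $V$ by a $\delta$-net with $\delta=\kappa^{-\beta/d}s^\beta$, and apply Dudley's bound to the net. This gives
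$$
\mathbb E\sup_V\langle\Pi\varepsilon,v\rangle_n\le\delta\,\mathbb E\|\Pi\varepsilon\|_n+Cn^{-1/2}\delta^{1-d/(2\beta)}\le C\kappa^{1/2-\beta/d}s^\beta.\tag{12}
$$

**The derivative is small on the cores.** On each strip, take a smooth $\phi(x_1)\in[0,1]$ that vanishes near the walls, equals one on the core, and has $|\phi^{(\nu)}|\le C(\kappa r)^{-\nu}$. Since $\partial_1^\nu v$ has constant sign there, integration by parts gives $\int\phi|\partial_1^\nu v|=|\int\phi^{(\nu)}v|$. Summing over strips,
$$
\sum_B\int_B|\partial_1^\nu v|\le C(\kappa r)^{-\nu}\|v\|_P\le C_\kappa\lambda s^{\beta-\nu}.\tag{13}
$$

**Approximation on a box.** We claim that
$$
\inf_{p\in\mathcal P}\sup_B|v-p|\le C\rho^\beta+Cb_B,\qquad b_B=\min\Big\{\ell^\beta,\ \frac{\ell^\nu}{|B|}\int_B|\partial_1^\nu v|\Big\}.\tag{14}
$$
The bound $C\ell^\beta$ is Taylor's theorem. For the other bound, write $x=(x_1,x')$. Let $(e_a)$ be an orthonormal basis of the polynomials of degree at most $k$ on the cross-section of $B$, under normalized Lebesgue measure. By scaling, the $e_a$ are uniformly bounded.

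Projecting each slice $v(x_1,\cdot)$ gives a function $\sum_ay_a(x_1)e_a(x')$, which is within $C\rho^\beta$ of $v$ by Taylor's theorem in $x'$. Each coefficient $y_a$ differs from its Taylor polynomial of degree $\nu-1\le k$ by at most
$$
\ell^{\nu-1}\int|y_a^{(\nu)}|\,dx_1\le\frac{C\ell^\nu}{|B|}\int_B|\partial_1^\nu v|.
$$
This proves (14).

**The second term.** By (13),
$$
\sum_B|B|\,b_B^4\le\ell^{3\beta+\nu}\sum_B\int_B|\partial_1^\nu v|\le C_\kappa\lambda s^{4\beta}.
$$
Let $n_B$ be the number of design points in $B$, and let $\Xi=\sum_B(n_B/n)^2/|B|$. Then $\mathbb E\Xi\le\sum_B(|B|+1/n)\le C$. By Cauchy–Schwarz,
$$
\sum_B\frac{n_B}{n}\,b_B^2\le\Big(\Xi\sum_B|B|\,b_B^4\Big)^{1/2}.
$$
Together with (14), this gives
$$
\sup_{v\in V}\operatorname{dist}_n(v,E)\le\big(C\kappa^\beta+C_\kappa\lambda^{1/4}\Xi^{1/4}\big)s^\beta.
$$

Combining this with (11), (12) and the independence of noise and design,
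$$
\mathbb E\sup_VZ\le\big(C\kappa^{1/2-\beta/d}+C\kappa^\beta+C_\kappa\lambda^{1/4}\big)s^\beta.
$$
Choose $\kappa$ small, and then $\lambda$ small. ∎

### B.4 A Cutoff Estimate

The remaining two proofs use the following estimate.

**Lemma B.1.** *Let $f\in\mathcal F(R)$ and $R\le\ell\le1$. Let $\chi:\Omega\to[0,1]$ be smooth with $\|\partial^\gamma\chi\|_\infty\le C\ell^{-|\gamma|}$ for $|\gamma|\le k+1$. Then*
$$
[\chi f]\le1+CR/\ell,\qquad\max_{|\gamma|=k}\|\partial^\gamma(\chi f)\|_\infty\le CR^\alpha.
$$

*Proof.* The second bound follows from the Leibniz rule and (H2). It implies that the Hölder quotient of $\partial^\gamma(\chi f)$ is at most one at distances $t\ge C_1R$, for a suitable $C_1$.

For smaller distances, write $\partial^\gamma(\chi f)=\chi\,\partial^\gamma f+e$. Every term of $e$ has at least one derivative on $\chi$, so (H2) gives $\|\nabla e\|_\infty\le CR^\alpha/\ell$. The increment of $\partial^\gamma(\chi f)$ over a distance $t<C_1R$ is therefore at most
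$$
t^\alpha+CR^\alpha t/\ell\le t^\alpha(1+CR/\ell).\qquad∎
$$

### B.5 Proof of Lemma A.4

**The width.** Divide $\Omega$ into $\lfloor1/s\rfloor^d$ equal cubes. In the interior of each, place a rescaled copy of a fixed smooth bump, equal to $cs^\beta$ on the concentric cube of half the side length. For small $c$, all signed sums of these bumps lie in $\mathcal F$. Each central cube contains a design point with probability bounded below. Choosing the best sign for each bump gives $W\ge cs^\beta$.

**The folded width.** We use a dilation argument of the kind familiar from random transportation problems [16]. The $X_i^+$ are uniform on the union of the right strips, and the $\varepsilon_i^+$ are standard normal and independent of them. Fix $K\ge1$ and let $R=Ks$. By Lemma A.1,
$$
W^+\le\mathbb E\sup_{\mathcal F(R)}Z^++CK^{\beta-d/2}s^\beta.\tag{15}
$$

Let $a=2^{1/d}$. The right strips split into $N=(ar)^{-d}$ cubes of side $r$. The domain $\Omega$ contains $N'=\lfloor1/(ar)\rfloor^d=(1-o(1))N$ cubes of side $ar$ with disjoint interiors. Match these to $N'$ of the small cubes. For each matched pair, let $\Phi_Q:Q\to Q'$ be the dilation by $a$, followed by a translation.

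A folded point lies in $Q$ with probability $1/N$, and a uniform point of $\Omega$ lies in $Q'$ with the same probability. We can therefore construct i.i.d. uniform points $X_i'\in\Omega$, independent of $\varepsilon^+$, with the following property: $X_i'\in Q'$ exactly when $X_i^+\in Q$, and in that case $X_i'=\Phi_Q(X_i^+)$.

Let $\ell=\sqrt{rs}$, so that $R/\ell\to0$ and $\ell/r\to0$. For each matched $Q$, take a cutoff $\chi_Q$ as in Lemma B.1. Choose it to vanish outside $Q$ and within distance $\ell$ of $\partial Q$, and to equal one at points of $Q$ farther than $2\ell$ from $\partial Q$. Put $\chi=\sum_Q\chi_Q$, so that $\mathbb P(\chi(X_1^+)\ne1)=o(1)$. For $f\in\mathcal F(R)$, define
$$
\tilde f=a^\beta(\chi_Qf)\circ\Phi_Q^{-1}\ \text{ on each }Q',\qquad\tilde f=0\ \text{ elsewhere}.
$$

This dilation preserves the Hölder seminorm. By Lemma B.1, the Hölder quotients of $\tilde f$ within one cube $Q'$ are at most $1+CR/\ell$. For any other pair of points, either all derivatives of order $k$ vanish at both, or the points are at distance at least $\ell$. In the latter case the quotient is at most $C(R/\ell)^\alpha\le1$.

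Thus $\tilde f\in(1+o(1))\mathcal F$, uniformly in $f$, and $\tilde f(X_i')=a^\beta\chi(X_i^+)f(X_i^+)$. It follows that
$$
(1+o(1))W\ge a^\beta\,\mathbb E\sup_{f\in\mathcal F(R)}Z^+(\chi f)\ge a^\beta\Big(\mathbb E\sup_{\mathcal F(R)}Z^+-R^\beta\,\mathbb P(\chi(X_1^+)\ne1)\Big).
$$
With (15) and $W\le Cs^\beta$, this gives
$$
\limsup_{n\to\infty}s^{-\beta}\big(W^+-a^{-\beta}W\big)\le CK^{\beta-d/2}.
$$
Let $K\to\infty$. ∎

### B.6 Proof of Lemma A.5

Let $R=Ks$, and let $g_0$ maximize $Z$ over $\mathcal F(R)$. By Lemma A.1, we can fix $K=K(\tau,\beta,d)$ so that $\mathbb EZ(g_0)\ge W-\tau s^\beta/3$.

For integer $\beta$, take $g=g_0$. Then $\|g-f_r\|_\infty\le(K^\beta+4^k)r^\beta$, as required.

Now let $\alpha<1$. Choose constants $\kappa,\zeta,b\in(0,1/2)$, depending only on $\tau,\beta,d$, such that
$$
2\kappa K^\beta\le\tau/3,\qquad\zeta W\le\tau s^\beta/3,\qquad b^{1-\alpha}\le\zeta/2.
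$$
Let $\ell=\kappa r$. Take a cutoff $\chi(x_1)$ as in Lemma B.1 that vanishes within distance $\ell$ of the midplanes and equals one beyond distance $2\ell$. Then $\mathbb P(\chi(X_1)\ne1)\le2\kappa$.

By Lemma B.1, all increments of $\partial^\gamma(\chi g_0)$ with $|\gamma|=k$ are at most $C_2R^\alpha$. Set
$$
\omega=C_2\Big(\frac R{b\ell}\Big)^\alpha,\qquad g=(1-\omega)f_r+(1-\zeta)\chi g_0.
$$
For large $n$, we have $\omega<1$ and $\|g\|_\infty\le1$. To check that $[g]\le1$, consider two points at distance $t$.

1. If both are closer than $\ell$ to a midplane, only the wave contributes, and (2) applies.
2. If $t\ge b\ell$, the increment of $\partial^\gamma g$ is at most $(1-\omega)t^\alpha+C_2R^\alpha\le t^\alpha$.
3. Otherwise, the segment between the points stays at distance at least $\ell/2$ from the midplanes. There $|G'|\le\ell^{\alpha-1}$ almost everywhere, so the wave contributes at most $b^{1-\alpha}t^\alpha\le\zeta t^\alpha/2$. By Lemma B.1, the other term contributes at most $(1-\zeta)(1+CR/\ell)t^\alpha$, which is at most $(1-\zeta/2)t^\alpha$ for large $n$.

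Hence $g\in\mathcal F$. Moreover,
$$
\|g-f_r\|_\infty\le4^k\omega r^\beta+R^\beta\le Mr^ks^\alpha
$$
for some $M=M(\tau,\beta,d)$. Finally,
$$
\mathbb EZ(g)=(1-\zeta)\,\mathbb EZ(\chi g_0)\ge(1-\zeta)\big(\mathbb EZ(g_0)-2\kappa R^\beta\big)\ge W-\tau s^\beta.\qquad∎
$$

## C Background on Least Squares in Non-Donsker Classes

Suppose a class has metric entropy of order $\delta^{-p}$ with $p>2$. The general upper bound on the squared error of least squares is then $n^{-1/p}$, whereas the minimax rate is $n^{-2/(2+p)}$. Hölder balls have $p=d/\beta$. Birgé and Massart [3] proved the upper bound and showed that it is essentially attained on specially constructed classes.

Later work has proceeded class by class. Least squares is suboptimal in high dimension for support functions [4] and for several forms of convex regression [5]. It is optimal, up to logarithmic factors in some cases, for bounded convex regression on a ball [6], set-structured classes [7] and isotonic regression [8]. For Lipschitz regression, it attains the minimax rate only when $d=1$ [9]. Kur, Putterman and Rakhlin [17] showed that, for convex classes and under mild conditions, any suboptimality must come from bias.

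The assumption that the regression function lies in a strictly smaller ball appears in the pointwise analysis of univariate Lipschitz least squares by Schmidt-Hieber and Zamolodtchikov [18]. Sup-norm bounds for Lipschitz least squares in all dimensions are given in [19]. Theorems 2.3 and 3.1 show that, for fractional smoothness above one, this assumption changes the exponent of the $L^2$ risk itself.
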